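# Near-Minimax Zeroth-Order Distributed Online Optimization with Compression and Unknown Drift: Algorithm, Theory, and Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the federated online nonconvex problem of Kaya, Sahin and Hashemi, in which $N$ agents observe two function values per round and report to a server through a $\delta$-contractive compressor. Let $d$ be the dimension, $\sigma$ the noise level and $Z$ the heterogeneity. Let $\rho=L(\Delta+\bar\omega)/T$, where $L$ is the smoothness constant, $\Delta$ the initial gap and $\bar\omega$ the total drift over $T$ rounds. We give an algorithm whose average squared gradient norm is of order
$$\sqrt{\frac{d\sigma^2\rho}{N}}+\min\Big\{\sqrt{\frac{dZ^2\rho}{N}},\,d\rho\Big\}+\Big(\frac dN+\frac1\delta\Big)\rho,$$
up to logarithmic factors in the last term and an additive $\tilde O((\sigma^2+Z^2)/(NT))$. The algorithm knows none of $\bar\omega,\Delta,\sigma,Z$. We also prove that each displayed term is necessary for every algorithm, until the trivial level $L(\Delta+\bar\omega)$ is reached. The earlier guarantee vanishes only when $\bar\omega=o(\sqrt T)$, whereas ours vanishes whenever $\bar\omega=o(T/\log^2T)$.

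## 1. Introduction

In federated learning (FL), a server fits one model to data held by many agents. The uplink is usually the scarce resource, so agents compress their messages and use error feedback (EF) to resend what compression discarded [2].

Sensing and control problems add two difficulties. The objective changes while it is being optimized, so every decision counts. Moreover, an agent may only measure values of its loss, which is the zeroth-order (ZO) setting [3]. Kaya, Sahin and Hashemi [1] combined these features in one model, motivated by robots that track moving targets from distance measurements.

That example also shows the main obstacle. The right step size grows with the total movement of the targets, which is not known in advance. A step size chosen for slow targets loses fast ones, and a step size chosen for fast targets amplifies noise. The server has to tell drift from noise using the same compressed measurements with which it optimizes.

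### 1.1. Contribution

We address the following question.

*What is the best achievable rate for distributed online nonconvex optimization with compressed ZO information, and can it be reached without knowing the drift?*

Write $D=\Delta+\bar\omega$ and $\rho=LD/T$, and define
$$\Xi=\sqrt{\frac{d\sigma^2\rho}{N}}+\min\Big\{\sqrt{\frac{dZ^2\rho}{N}},\,d\rho\Big\}+\Big(\frac dN+\frac1\delta\Big)\rho. \tag{1}$$
For fixed noise and heterogeneity constants, the main result of [1], its Theorem 2, bounds the average squared gradient norm by a leading term of order $(1+D)\sqrt{dL/T}$. Our Theorem 2 improves it in four respects.

**i)** The leading term grows as $\sqrt D$ instead of $D$, with no logarithmic factor, although $D$ is unknown.

**ii)** The leading term has linear speedup in $N$.

**iii)** Apart from the additive remainder, heterogeneity costs at most $d\rho$.

**iv)** The costs of dimension and compression add, giving $\tilde O((d/N+1/\delta)\rho)$. The proof in [1] requires a step size $\eta=O(\delta^2/(Ld))$ and incurs $D/(\eta T)$, so no tuning brings its bound below order $d\rho/\delta^2$.

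Theorem 3 gives the lower bound $\Omega(\min\{LD,\Xi\})$. It holds in every dimension and for all randomized algorithms, including those that know all the parameters.

### 1.2. Related Work

**Communication-efficient FL.** Reference [2] analyzes EF for contractive compressors. Reference [4] compresses a residual repeatedly before taking a step, and proves lower bounds using compressors with shared randomness. We use both ideas. Reference [5] obtains optimal regret under compression for convex online losses. For a fixed nonconvex objective, [6] proves the rate $O(\sqrt{d/(NT)})$ with compressed ZO information over a network, assuming lower-bounded local losses instead of bounded heterogeneity. Directions shared by all agents appear in, e.g., [7].

**Online nonconvex optimization.** The drift budget, and lower bounds built from independent periods, come from [8]. The closest upper bounds are in [9], for one agent without compression. In our normalization, their dependence on drift is $\bar\omega/\sqrt T$ when the step size does not use $\bar\omega$, and $\sqrt{\bar\omega/T}$ when it does. Reference [10] proves lower bounds for a single learner with gradient feedback. Our hard instances borrow linear Gaussian noise from [11] and a soft projection from [12]. Joint lower bounds in dimension and accuracy for a fixed function are studied in [13].

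**Tuning-free optimization.** For a fixed nonconvex function, [14, 15, 16] match tuned stochastic gradient descent (SGD) up to logarithmic factors, even when $L$ is unknown. They try several step sizes and return one good point, so the iterates of failed trials are not charged. Reference [17] learns step sizes from inner products of independent stochastic gradients. References [18, 19] use an increasing estimate of an unknown distance in convex problems. Our step size draws on these last two ideas.

### 1.3. Novelty w.r.t. Existing Works

The new ingredient is a step size proportional to the part of the observed gradient energy that moving averages have managed to *predict*. We show that this quantity cannot be much larger than the accumulated squared gradient norm. We also show that it must grow when the step size is too small for the drift. Both statements need only second moments. The same rule chooses between private and common perturbation directions, which produces the minimum in (1). To our knowledge, neither this adaptive guarantee nor the joint lower bound was available before.

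Section 2 states the model. Section 3 presents the algorithms and their guarantees, and Section 4 the lower bound. Section 5 concludes, and the Appendix contains complete proofs.

## 2. Preliminaries and Background

In round $t$, the server announces $x_t\in\mathbb R^d$, with $x_1$ given. Agent $i$ evaluates a random function $\tilde\ell_t^i$ at two points of its choice. It then passes one vector through the compressor $\mathcal C$, and both the agent and the server see the output. The downlink is unrestricted.

The law of the functions in round $t$ may depend on all earlier rounds. Given this law, the functions are independent of the algorithm's fresh randomness. Expectations in the assumptions are conditional on the past and on this law. With $\ell_t^i=\mathbb E\tilde\ell_t^i$ and $\bar\ell_t=\frac1N\sum_i\ell_t^i$, the criterion is
$$\mathcal R_T=\frac1T\sum_{t=1}^T\mathbb E\|\nabla\bar\ell_t(x_t)\|^2 .$$
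The symbol $\lesssim$ hides absolute constants only.

**Assumption 1** (Smooth Unbiased Oracle). The functions $\tilde\ell_t^1,\dots,\tilde\ell_t^N$ are independent and $L$-smooth, and $\mathbb E\nabla\tilde\ell_t^i=\nabla\ell_t^i$.

Independence across agents is not used in [1]. Remark 1 covers dependent samples.

**Assumption 2** (Noise and Heterogeneity). There are $\sigma,Z\ge0$ and $H\ge1$ such that, at every point,
$$\frac1N\sum_i\mathbb E\|\nabla\tilde\ell_t^i-\nabla\ell_t^i\|^2\le\sigma^2+H\|\nabla\bar\ell_t\|^2,\qquad \frac1N\sum_i\|\nabla\ell_t^i\|^2\le Z^2+H\|\nabla\bar\ell_t\|^2 .$$

Reference [1] assumes $\mathbb E\|\nabla\tilde\ell_t^i\|^2\le\sigma_0^2+M\|\nabla\ell_t^i\|^2$ and $\|\nabla\ell_t^i\|^2\le Z^2+Q\|\nabla\bar\ell_t\|^2$ for each agent. Taking $M,Q\ge1$, these imply Assumption 2 with $\sigma^2=\sigma_0^2+(M-1)Z^2$ and $H=MQ$.

**Assumption 3** (Drift of the Average). Let $\omega_t=\|\bar\ell_{t+1}-\bar\ell_t\|_\infty$. There are constants $\Delta,\bar\omega\ge0$ with $D=\Delta+\bar\omega>0$ such that, almost surely,
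$$\sum_{t\le T}\omega_t\le\bar\omega,\qquad \bar\ell_1(x_1)-\inf\bar\ell_{T+1}\le\Delta .$$

This is weaker than the assumption in [1], which bounds the drift of every local loss.

**Assumption 4** (Contractive Compression). For some $\delta\in(0,1]$, every call satisfies $\mathbb E\|\mathcal C(p)-p\|^2\le(1-\delta)\|p\|^2$, conditionally on the past and on the input $p$. Calls by different agents may be correlated.

Throughout, $d$ is the dimension of the whole decision vector. In [1] this vector stacks $N$ positions in $\mathbb R^{d_0}$, but the smoothing estimates are applied with $d_0$. Our comparisons read the dimension in that bound as the dimension of the perturbed vector. If it is read literally as $d_0$, then our leading term with $d=Nd_0$ has the same factor $\sqrt{d_0}$, and the improvement in the drift is unchanged.

## 3. Proposed Method

We first present the server's update rule, GAIN-SGD, and then the federated algorithm that supplies its inputs.

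### 3.1. GAIN-SGD

At each step the rule receives two gradient estimates, and it records their cumulative energies $S^1,S^2$. It works in epochs. An epoch uses the estimator with the smaller energy and ends when that energy exceeds a cap $V$. Within an epoch, moving averages $m^\lambda$ try to predict the next estimate, and $A^\lambda$ accumulates their gain over predicting zero. The step size is proportional to the largest gain recorded so far.

---
**Algorithm 1: GAIN-SGD**

**Input:** $x_1$, $L$, an integer $J\ge1$, and a constant $c$ with $1/c\in\mathbb N$. Put $\Lambda=\{1,2^{-1},\dots,2^{-J}\}$.

*To open an epoch:* set $y=x_1$ and choose $e\in\arg\min_{j\in\{1,2\}}S^j$. Let $V$ be the least element of $\{0\}\cup\{2^n:n\in\mathbb Z\}$ with $V\ge S^e$. Set $A=0$, and set $A^\lambda=0$, $m^\lambda=0$ for all $\lambda\in\Lambda$.

Set $S^1=S^2=0$ and open an epoch. For $k=1,\dots,K$:

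1. Announce $y_k=y$ and receive $g_k^1,g_k^2$. Add $\|g_k^j\|^2$ to $S^j$ for $j=1,2$, and put $g_k=g_k^e$.
2. If $S^e>V$, open a new epoch and go to the next $k$. Otherwise the step is *accepted*.
3. Set $y\leftarrow y-\eta_kg_k$, where $\eta_k=cA/(LV)$ and $0/0=0$.
4. For each $\lambda\in\Lambda$, set $A^\lambda\leftarrow A^\lambda+\|g_k\|^2-\|g_k-m^\lambda\|^2$ and then $m^\lambda\leftarrow(1-\lambda)m^\lambda+\lambda g_k$.
5. Set $A\leftarrow\max\{A,\max_\lambda A^\lambda\}$.

---

Let $(\mathcal F_k)$ be a filtration and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_{k-1}]$. A quantity indexed by $k$ is *predictable* if it is $\mathcal F_{k-1}$-measurable. Put $S_k^j=\sum_{l\le k}\|g_l^j\|^2$.

**Theorem 1.** *Let $f_1,\dots,f_K$ be predictable $L$-smooth functions such that, almost surely, $f_k(x_1)-\inf f_k\le D$ for all $k$ and $\sum_{k<K}\|f_{k+1}-f_k\|_\infty\le D$. Put $a_k=\nabla f_k(y_k)$. Suppose that $g_k^j=a_k+\epsilon_k^j+\beta_k^j$, where all terms are $\mathcal F_k$-measurable and square integrable, and that*
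$$\mathbb E_k\epsilon_k^j=0,\qquad \mathbb E_k[\epsilon_k^j(\epsilon_k^j)^\top]\preceq(w+\nu_k)I$$
*for a constant $w\ge0$ and predictable $\nu_k\ge0$. Let $S^*=\mathbb E\min_jS_K^j$ and $\mathcal B=\mathbb E\sum_{k,j}\|\beta_k^j\|^2$. For a sufficiently small absolute constant $c$,*
$$\mathbb E\sum_{k=1}^K\|a_k\|^2\lesssim\sqrt{LDS^*}+LD+2^{-J}S^*+\mathcal B+J^3w+J^2\,\mathbb E\sum_k\nu_k. \tag{2}$$

*Sketch of proof.* Consider an epoch with cap $V$, and let $\Gamma=\sqrt{LDV}$. While $A<\Gamma$, the iterate moves slowly enough for one of the averages to track the gradient. Its gain is then comparable to the sum of squared gradients, so this sum is of order $\Gamma$. Once $A\ge\Gamma$, the descent inequality bounds the remaining sum by order $\Gamma/c+cA$. Noise cannot be predicted, so $A$ is essentially bounded by the sum itself and $cA$ can be absorbed. The values of $\Gamma$ over the epochs form a geometric series. The full proof is in Section 6.2.

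### 3.2. FED-GAIN-ZO-SGD

The federated algorithm holds the decision fixed for a block of $4\tau$ rounds and forms two estimates. Private directions explore $N$ directions per round, but they turn heterogeneity into noise. A common direction explores only one, but heterogeneity cancels when the server averages.

---
**Algorithm 2: FED-GAIN-ZO-SGD**

**Input:** $x_1,L,H,\delta,T$ and a smoothing parameter $\mu>0$. Put
$$J=\lceil\log_2(2dNHT)\rceil,\qquad \tau=\big\lceil C_0\big(J/\delta+J^2(1+H/N)\big)\big\rceil .$$
In block $k$, the server plays the point $y_k$ of Algorithm 1 for $4\tau$ rounds. For $j=1,2$:

*On each agent:*

1. For $\tau$ rounds, use fresh directions $u_t^i\sim\mathcal N(0,I_d)$. They are independent across agents if $j=1$ and identical across agents if $j=2$. Form
$$p^i=\frac1\tau\sum_t\frac{\tilde\ell_t^i(y_k+\mu u_t^i)-\tilde\ell_t^i(y_k)}{\mu}\,u_t^i .$$
2. In each of the next $\tau$ rounds, transmit $\mathcal C(p^i)$ and subtract the transmitted vector from $p^i$.

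*On the server:*

3. Let $g_k^j$ be the sum of all messages from step 2, divided by $N$.

At the end of the block, pass $g_k^1,g_k^2$ to Algorithm 1.

---

**Theorem 2.** *There are absolute constants $c,C_0$ such that, under Assumptions 1–4, Algorithm 2 satisfies*
$$\mathcal R_T\lesssim\sqrt{\frac{d\sigma^2\rho}{N}}+\min\Big\{\sqrt{\frac{dZ^2\rho}{N}},\,d\rho\Big\}+\Big(\frac{(d+J^2)H}{N}+\frac J\delta+J^2\Big)\rho+\frac{(\sigma^2+Z^2)J^3}{NT}+L^2\mu^2d^3. \tag{3}$$

*Sketch of proof.* The compression residual, the smoothing error and the drift within a block form $\beta_k^j$. The remaining error is a martingale difference with small variance in every direction. Since $S^*$ is at most the expected energy of either estimator, (2) yields the better of two bounds. The full proof is in Section 6.3.

The last term of (3) can be made arbitrarily small, because no other term depends on $\mu$. For constant $H$ and a given budget $D$, accuracy $\xi$ is therefore reached with
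$$T=O\Big(\frac{d\sigma^2LD}{N\xi^2}+\min\Big\{\frac{dZ^2LD}{N\xi^2},\frac{dLD}{\xi}\Big\}\Big)+\tilde O\Big(\Big(\frac dN+\frac1\delta\Big)\frac{LD}{\xi}+\frac{\sigma^2+Z^2}{N\xi}\Big).$$
The dominant term in [1] is instead proportional to $d\sigma_0^2(\Delta^2+\bar\omega^2)/\xi^2$.

**Remark 1.** Suppose that the agents' samples are arbitrarily dependent and that $d\ge N$, which always holds in the stacked formulation of [1]. With $H/N$ replaced by $H$ in the definition of $\tau$, we obtain
$$\mathcal R_T\lesssim\sqrt{\frac{d(\sigma^2+Z^2)\rho}{N}}+\Big(\frac{dH}N+\frac J\delta+J^2H\Big)\rho+\frac{(\sigma^2+Z^2)J^3}{T}+L^2\mu^2d^3 .$$
This is also proved in Section 6.3.

## 4. Lower Bound

The next theorem places no restriction on the query points, the encoding of messages or the server's computations.

**Theorem 3.** *Fix $d,N,T\ge1$, $L,D>0$, $\sigma,Z\ge0$ and $\delta\in(0,1]$. For every randomized algorithm there is an instance, fixed in advance and satisfying Assumptions 1–4 with $H=1$ and $\Delta+\bar\omega\le D$, on which*
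$$\mathcal R_T\gtrsim\min\{LD,\Xi\}.$$

*Sketch of proof.* Every $B$ rounds, the loss receives a new hidden gradient with squared norm of order $\rho B$. Four constructions keep it hidden for the whole period. They use erased messages, too few measurements, noise, and local perturbations that sum to zero. The full proof is in Section 6.4.

If $(\sigma^2/T+Z^2)J^6\le dNLD$, the fourth term of (3) is at most the sum of the first two. For small $\mu$, Theorems 2 and 3 then agree up to an absolute constant in the first two terms of $\Xi$, and up to a factor $O(HJ^2)$ in the third. When $\Xi>LD$, the constant decision $x_1$ is already optimal up to a constant, by Lemma 1.

The instances for the terms that do not involve $Z$ have identical agents, so they also satisfy the assumptions of [1]. The instance for the term in $Z$ uses the fact that Assumptions 2 and 3 constrain only averages over agents. The constructions spend their budget on drift, so we claim no lower bound for the static subclass $\bar\omega=0$.

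## 5. Conclusion

We have identified how noise, heterogeneity, dimension and compression limit distributed online ZO optimization. One algorithm attains the noise and heterogeneity terms up to a constant, and the other terms up to logarithms for constant $H$, without knowing the drift, the noise or the heterogeneity.

It remains open whether the logarithms and the additive remainder in (3) can be removed, what the optimal dependence on $H$ is, and whether knowledge of $L$ can be avoided. Our criterion also does not charge for returning to $x_1$, which would matter in a model with movement costs.

## 6. Appendix. Proofs

### 6.1. Lemmas

The following facts are standard.

**Lemma 1.** *(a) If $f$ is $L$-smooth, then $\|\nabla f(x)\|^2\le2L(f(x)-\inf f)$.*

*(b) If $f$ and $f'$ are $L$-smooth, then $\|\nabla f(x)-\nabla f'(x)\|^2\le8L\|f-f'\|_\infty$.*

*(c) Under Assumption 3, $\bar\ell_t(x_1)-\inf\bar\ell_t\le D$ for every $t\le T$.*

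*Proof.* For (a), apply the smoothness inequality at $x-\nabla f(x)/L$. For (b), apply (a) to the $2L$-smooth function $f-f'$. For (c), use $\bar\ell_t(x_1)\le\bar\ell_1(x_1)+\sum_{l<t}\omega_l$ and $\inf\bar\ell_t\ge\inf\bar\ell_{T+1}-\sum_{l=t}^T\omega_l$. ∎

**Lemma 2** (cf. [3]). *Let $f$ be $L$-smooth, $v=\nabla f(x)$ and $u\sim\mathcal N(0,I_d)$. Then*
$$\mathbb E[\langle v,u\rangle u]=v,\qquad \mathbb E[\langle v,u\rangle^2uu^\top]\preceq3\|v\|^2I,$$
$$\mathbb E\Big\|\frac{f(x+\mu u)-f(x)}\mu u-\langle v,u\rangle u\Big\|^2\le4L^2\mu^2d^3 .$$

*Proof.* The second-moment matrix equals $\|v\|^2I+2vv^\top$. The last vector has norm at most $L\mu\|u\|^3/2$, and $\mathbb E\|u\|^6=d(d+2)(d+4)\le15d^3$. ∎

### 6.2. Proof of Theorem 1

Implicit constants do not depend on $c$ until it is fixed in Step 5. Let $A_k$ and $m_k^\lambda$ denote values at the start of step $k$. Let $\epsilon_k,\beta_k$ belong to the estimator in use, which is chosen predictably. Put $w_k=w+\nu_k$.

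In an epoch with cap $V$, the accepted steps satisfy $\sum\|g_k\|^2\le V$. Hence $0\le A_k\le V$.

**Stages.** Let $U=LD+2^{-J}S^*$. Caps never decrease, because $\min_jS_k^j$ never decreases. The *initial stage* consists of all epochs with cap at most $U$. For this stage we use the symbol $V$ for $U$. Every other epoch is a *later stage*, and for it $V>U$ is its own cap.

A pair consisting of an estimator and a cap is never used in two epochs, so each cap occurs at most twice. Every cap is at most $2S$, where $S=\min_jS_K^j$. Therefore
$$\sum_{\text{later}}V\le8S,\qquad\sum_{\text{later}}\sqrt V\lesssim\sqrt S,\qquad\mathbb E[\#\text{stages}]\le3+2\,\mathbb E\log_2(1+2S/U)\lesssim J. \tag{4}$$
The last bound uses Jensen's inequality and $S^*/U\le2^J$.

Fix a stage, with set of steps $\mathcal I$ and first step $s$. Membership in $\mathcal I$ is predictable. Let $\mathbb E'$ denote expectation conditional on the history before the stage, and define
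$$r=\mathbb E'\sum_{\mathcal I}\|a_k\|^2,\quad b=\mathbb E'\sum_{\mathcal I}\|\beta_k\|^2,\quad P=\mathbb E'\max_{\mathcal I}\|a_k\|^2,\quad W=\mathbb E'\max_{\mathcal I}w_k,\quad\alpha=\mathbb E'\max_{\mathcal I}A_k .$$

**Step 1: truncation.** For $k\in\mathcal I$, let $O_k=\{S_k^e>V\}$, where $e$ is the estimator in use. Put
$$g_k'=g_k\mathbf 1_{O_k^c},\qquad h_k=\mathbb E_kg_k',\qquad\zeta_k=g_k'-h_k .$$
In a later stage, $O_k$ can occur only at the last step, and $\sum_{\mathcal I}\|g_k'\|^2\le V$. In the initial stage, $O_k$ occurs at most once per estimator, and the sum is at most $2U$. By orthogonality,
$$\mathbb E'\sum_{\mathcal I}(\|h_k\|^2+\|\zeta_k\|^2)\le\begin{cases}V&\text{in a later stage},\\2U&\text{in the initial stage}.\end{cases} \tag{5}$$

With $p_k=\mathbb E_k\mathbf 1_{O_k}$, we have
$$h_k-a_k=\mathbb E_k[\beta_k\mathbf 1_{O_k^c}]-\mathbb E_k[\epsilon_k\mathbf 1_{O_k}]-p_ka_k .$$
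Cauchy–Schwarz in each direction gives $\|\mathbb E_k[\epsilon_k\mathbf 1_{O_k}]\|^2\le w_kp_k$. Since $w_k$ and $a_k$ are predictable and at most two of the events $O_k$ occur,
$$q:=\mathbb E'\sum_{\mathcal I}\|h_k-a_k\|^2\le3b+3\,\mathbb E'\sum_{\mathcal I}\mathbf 1_{O_k}(w_k+\|a_k\|^2)\le3b+6W+6P .$$

To bound $P$, let $l\le k$ lie in one epoch, with $k-l\le1/c$. If that epoch has cap $V'>0$, then
$$L^2\|y_k-y_l\|^2\le\frac1c\Big(\frac{cA_k}{V'}\Big)^2V'\le cA_k .$$
If $V'=0$, the iterate does not move.

Suppose the epoch has at least $1/c$ steps before $k$. Among the last $1/c$ of them there is an $l$ with $\|a_l\|^2\le c\sum_{i\in\mathcal I}\|a_i\|^2$. Lemma 1(b) then gives $\|a_k\|\le\|a_l\|+\sqrt{8LD}+\sqrt{cA_k}$. Otherwise, take $l$ to be the first step of the epoch, and Lemma 1(a) gives $\|a_k\|\le\sqrt{2LD}+\sqrt{cA_k}$. Thus $P\le24LD+3c(r+\alpha)$, and
$$q+P\lesssim b+W+LD+c(r+\alpha). \tag{6}$$

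In the initial stage, $\alpha\le U$, and (5) gives $r\le4U+2q$. For small $c$, this implies
$$r\lesssim U+b+W. \tag{7}$$
Steps 2–4 concern a later stage.

**Step 2: the recorded gain is not too large.** Fix $\lambda\in\Lambda$ and write $m_k=m_k^\lambda$. Setting $g_l'=0$ for $l<s$, we have
$$m_k=\sum_{n\ge1}\kappa_ng_{k-n}',\qquad\kappa_n=\lambda(1-\lambda)^{n-1},$$
where
$$\sum\kappa_n=1,\qquad\sum\kappa_n^2\le\lambda,\qquad\sum n\kappa_n=\frac1\lambda,\qquad\sum n^2\kappa_n\le\frac2{\lambda^2}. \tag{8}$$

Let $M_n=\sum2\langle m_k,\epsilon_k\rangle$ and $Q_n=\sum\|m_k\|^2$, both summed over $k\in\mathcal I$ with $k\le n$. Jensen's inequality gives $Q_n\le V$. The gain at an accepted step is $2\langle m_k,g_k\rangle-\|m_k\|^2$. Since $2\langle m,z\rangle-\frac12\|m\|^2\le2\|z\|^2$, the value of $A^\lambda$ after an accepted step $n$ is at most
$$4\sum_{\mathcal I}(\|a_k\|^2+\|\beta_k\|^2)+M_n-\tfrac12Q_n .$$

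For $v\in\{V,V/2,\dots,2^{-J}V\}$, let $M^v$ retain only those increments of $M$ for which $Q_k\le v$. This condition is predictable, so Doob's inequality gives
$$\mathbb E'\max_n|M_n^v|^2\le16vW .$$
For a given $n$, take the least such $v$ with $v\ge Q_n$. Then $M_n=M_n^v$, and either $Q_n>v/2$ or $v=2^{-J}V$. Using $z-v/4\le z^2/v$, we get
$$M_n-\tfrac12Q_n\le\frac{|M_n^v|^2}v+2^{-J}V .$$
Bounding the maximum over $v$ and $\lambda$ by a sum yields
$$\alpha\le4r+4b+16(J+1)^2W+2^{-J}V. \tag{9}$$

**Step 3: steps with a small step size.** Put $\Gamma=\sqrt{LDV}$, so that $LD\le\Gamma\le V$. From now on, $\lambda$ is the least element of $\Lambda$ with $\lambda\ge\Gamma/V$. Then
$$LD/\lambda\le\Gamma,\qquad\lambda V\le2\Gamma+2^{-J}V. \tag{10}$$
The set $\mathcal I_0=\{k\in\mathcal I:A_k<\Gamma\}$ is a nonempty predictable initial segment of $\mathcal I$. On it, $L\eta_k\le c\lambda$.

In this step only, set $a_l,h_l,\zeta_l,\eta_l$ to zero outside $\mathcal I_0$. The $\zeta_l$ remain martingale differences. For $k\in\mathcal I_0$,
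$$m_k-a_k=\underbrace{\sum_n\kappa_n\zeta_{k-n}}_{\text{Term I}}+\underbrace{\sum_n\kappa_n(h_{k-n}-a_{k-n})}_{\text{Term II}}+\underbrace{\sum_n\kappa_n(a_{k-n}-a_k)}_{\text{Term III}} .$$
We bound the expected sum over $\mathcal I_0$ of the squared norm of each term.

For **Term I**, extend the sum to all $k$. Orthogonality, (5) and (8) give the bound $\lambda V$.

For **Term II**, Jensen's inequality gives the bound $q$.

For **Term III**, fix the lag $n$. By Lemma 1,
$$\|a_{k-n}-a_k\|\le\gamma_{k,n}+\Big\|\sum_{l=k-n}^{k-1}L\eta_l(h_l+\zeta_l)\Big\| .$$
Here $\gamma_{k,n}^2=8L\sum_{l=k-n}^{k-1}\|f_{l+1}-f_l\|_\infty$ if $k-n\ge s$, and $\gamma_{k,n}^2=2LD$ otherwise. The second case covers at most $n$ values of $k$, so $\sum_k\gamma_{k,n}^2\le10nLD$. Apply Cauchy–Schwarz to the $h_l$. For the $\eta_l\zeta_l$, extend the sum to all $k$ and use orthogonality. This gives
$$\mathbb E'\sum_{\mathcal I_0}\|a_{k-n}-a_k\|^2\lesssim nLD+c^2\lambda^2\big(n^2(r+q)+nV\big).$$
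Average over $n$ by Jensen's inequality and (8). Adding the three terms and using (10), we obtain
$$\pi:=\mathbb E'\sum_{\mathcal I_0}\|m_k-a_k\|^2\lesssim\Gamma+2^{-J}V+q+c^2r. \tag{11}$$

Now let $X_k=2\langle m_k,g_k'\rangle-\|m_k\|^2$, so that
$$\mathbb E_kX_k=\|h_k\|^2-\|m_k-h_k\|^2 .$$
Let $k^*$ be the last step of $\mathcal I_0$. All earlier steps of $\mathcal I_0$ were accepted, so their $X_k$ sum to at most $A_{k^*}<\Gamma$. Whether or not $k^*$ is accepted,
$$X_{k^*}\le\|a_{k^*}+\beta_{k^*}\|^2+2|\langle m_{k^*},\epsilon_{k^*}\rangle| .$$
With $p_k^*=\mathbb E_k\mathbf 1_{\{k^*=k\}}$, two applications of Cauchy–Schwarz give
$$\mathbb E'|\langle m_{k^*},\epsilon_{k^*}\rangle|\le\mathbb E'\sum_{\mathcal I_0}\|m_k\|\sqrt{w_kp_k^*}\le\sqrt{2(r+\pi)W}.$$
Consequently,
$$\mathbb E'\sum_{\mathcal I_0}\|h_k\|^2\le\Gamma+2P+2b+2\sqrt{2(r+\pi)W}+2\pi+2q .$$
Together with (11), this yields
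$$r_0:=\mathbb E'\sum_{\mathcal I_0}\|a_k\|^2\lesssim\Gamma+2^{-J}V+P+q+b+W+\sqrt{rW}+c^2r. \tag{12}$$

**Step 4: steps with a large step size.** Let $\eta_*=c\Gamma/(LV)$ and $u_k=1/\max\{\eta_k,\eta_*\}$. The weights $u_k$ are nonincreasing on $\mathcal I$. Define the nonnegative gaps
$$\phi_k=f_k(y_k)-\inf f_k,\qquad\phi_k^+=f_k(y_k-\eta_kg_k')-\inf f_k .$$
We have $\phi_s\le D$. If $k,k+1\in\mathcal I$, then $\phi_{k+1}\le\phi_k^++2\|f_{k+1}-f_k\|_\infty$. Telescoping gives
$$\sum_{\mathcal I}u_k(\phi_k-\phi_k^+)\le\frac{3D}{\eta_*}=\frac{3\Gamma}c .$$
By smoothness and $u_k\eta_k\le1$,
$$\sum_{\mathcal I}u_k\eta_k\langle a_k,g_k'\rangle\le\frac{3\Gamma}c+\frac L2\sum_{\mathcal I}\eta_k\|g_k'\|^2\le\frac{3\Gamma}c+\frac c2\max_{\mathcal I}A_k .$$
The factor $u_k\eta_k$ is predictable and equals $1$ on $\mathcal I\setminus\mathcal I_0$. Take expectations and use $2\langle a_k,h_k\rangle\ge\|a_k\|^2-\|h_k-a_k\|^2$. We obtain
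$$r-r_0\le6\Gamma/c+c\alpha+q. \tag{13}$$

**Step 5: summation.** Add (12) and (13), and substitute (6) and (9). For an absolute constant $C$ independent of $c$,
$$r\le C\big(\Gamma/c+2^{-J}V+b+J^2W+\sqrt{rW}+cr\big).$$
Fix $c$ so small that $Cc\le1/2$ and (7) holds. Since $r$ is finite, Young's inequality gives
$$r\lesssim\sqrt{LDV}+2^{-J}V+b+J^2W .$$
Sum this over the later stages, add (7), and take expectations. By (4), the expected sum of the quantities $W$ is $\lesssim Jw+\mathbb E\sum_k\nu_k$. The other two bounds in (4), together with $\mathbb E\sqrt S\le\sqrt{S^*}$, give (2). ∎

### 6.3. Proof of Theorem 2

If $T<4\tau$, every decision equals $x_1$, and Lemma 1 gives $\mathcal R_T\le2LD\le8\tau\rho$. Assume therefore that $T\ge4\tau$, and let $K=\lceil T/(4\tau)\rceil\le T/(2\tau)$. For the analysis, complete the last block by repeating the law of round $T$, with no further drift.

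Let $f_k$ be the average loss in the first round of block $k$. Let $\mathcal F_{k-1}$ contain the history before that round and the law chosen for it. Let $\Omega_k$ be the sum of $\omega_t$ over the block. By Lemma 1(c), the functions $f_k$ satisfy the hypotheses of Theorem 1.

For $t$ in block $k$, Lemma 1(b) gives $\|\nabla\bar\ell_t(y_k)-a_k\|^2\le8L\Omega_k$. Define
$$G_k=2\|a_k\|^2+16L\,\mathbb E_k\Omega_k,\qquad R=\mathbb E\sum_kG_k .$$
Then $\mathbb E_k\|\nabla\bar\ell_t(y_k)\|^2\le G_k$, and
$$\mathcal R_T\le\frac{4\tau R}T,\qquad R\le2\,\mathbb E\sum_k\|a_k\|^2+16LD. \tag{14}$$

**Martingale error.** In a query round, let
$$\hat g_t=\frac1N\sum_i\langle\nabla\tilde\ell_t^i(y_k),u_t^i\rangle u_t^i .$$
Its conditional mean is $\nabla\bar\ell_t(y_k)$. With private directions the summands are independent, so Lemma 2 bounds its covariance by $3N^{-2}\sum_i\mathbb E\|\nabla\tilde\ell_t^i\|^2I$. With a common direction the bound is $3\,\mathbb E\|N^{-1}\sum_i\nabla\tilde\ell_t^i\|^2I$. By Assumptions 1 and 2, the covariance for estimator $j$ is thus at most $6(s_j+\gamma_j\|\nabla\bar\ell_t(y_k)\|^2)I$, where
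$$s_1=\frac{\sigma^2+Z^2}N,\quad\gamma_1=\frac HN,\qquad s_2=\frac{\sigma^2}N,\quad\gamma_2=1+\frac HN .$$

Let $\epsilon_k^j$ be the average of the martingale differences $\hat g_t-\nabla\bar\ell_t(y_k)$ over the $\tau$ query rounds of estimator $j$. Then $\mathbb E_k\epsilon_k^j=0$ and
$$\mathbb E_k[\epsilon_k^j(\epsilon_k^j)^\top]\preceq\frac6\tau(s_j+\gamma_jG_k)I. \tag{15}$$
We may therefore take $w=6s_1/\tau$ and $\nu_k=6\gamma_2G_k/\tau$.

**Remaining error.** Put $\chi=L^2\mu^2d^3$. The vector $\beta_k^j=g_k^j-a_k-\epsilon_k^j$ is the sum of three parts.

- The drift within the block has squared norm at most $8L\Omega_k$.
- The smoothing error has second moment at most $4\chi$, by Lemma 2.
- The third part is minus the average of the final residuals $p^i$.

Before transmission, Lemma 2 and Assumption 2 give
$$\frac1N\sum_i\mathbb E_k\|p^i\|^2\lesssim d(Ns_1+HG_k)+\chi .$$
Transmission multiplies this bound by at most $(1-\delta)^\tau\le2^{-J}\le1/(dNHT)$. Hence the third part has conditional second moment $\lesssim(s_1+G_k)/T+\chi$.

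These estimates and the bound $\eta_k\le1/L$ show by induction on $k$ that all vectors are square integrable. In particular, $R<\infty$. Summing over blocks, and taking traces in (15), gives
$$\mathcal B\lesssim LD+K\chi+\frac{s_1+R}\tau,\qquad S^*\le\mathbb ES_K^j\lesssim R+\mathcal B+\frac d\tau(Ks_j+\gamma_jR)\quad(j=1,2). \tag{16}$$

**Conclusion.** The case $j=1$ of (16) and the bound $2^{-J}\le1/(dNHT)$ give $2^{-J}S^*\lesssim\mathcal B+(s_1+R)/\tau$. Also, $1/\tau\le J^2\gamma_2/\tau\le1/C_0$. Substituting these bounds and (16) into (2) and (14), we obtain for either $j$
$$R\lesssim\sqrt{\frac{LD\,dKs_j}\tau}+\sqrt{LD\Big(1+\frac{d\gamma_j}\tau\Big)R}+LD+K\chi+\frac{J^3s_1}\tau+\frac R{C_0}.$$
The implicit constant does not depend on $C_0$. Fix $C_0$ large enough to absorb the last term, and apply Young's inequality to the second. Multiplying by $4\tau/T$ gives
$$\mathcal R_T\lesssim\sqrt{ds_j\rho}+(\tau+d\gamma_j)\rho+\frac{J^3s_1}T+\chi .$$
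Taking the smaller of the bounds for $j=1$ and $j=2$ proves (3). ∎

*Proof of Remark 1.* Put $G=\sigma^2+Z^2+H\|\nabla\bar\ell_t(y_k)\|^2$. For either estimator, Jensen's inequality and Lemma 2 bound the covariance of $\hat g_t$ by $6GI$. We may thus take $w=6Ns_1/\tau$ and $\nu_k=6HG_k/\tau$.

With private directions, condition first on the samples. The law of total variance bounds the trace of the covariance by $G+6dG/N\le7dG/N$. Hence (16) still holds for $j=1$. The concluding argument applies with $j=1$, now using $J^2H/\tau\le1/C_0$. ∎

### 6.4. Proof of Theorem 3

The notation introduced in this proof is local to it. Translate so that $x_1=0$. We treat four values of a parameter $\theta$:
$$\text{(i) }\frac1{2\delta},\qquad\text{(ii) }\frac d{4N},\qquad\text{(iii) }\sqrt{\frac{d\sigma^2}{N\rho}},\qquad\text{(iv) }\min\Big\{\sqrt{\frac{dZ^2}{N\rho}},\frac d8\Big\}.$$
Let $B=\min\{T,1+\lfloor\theta\rfloor\}$. It suffices to prove $\mathcal R_T\gtrsim\rho B$ in each case, because $\rho B\ge\min\{LD,\rho\theta\}$. For $N=1$, case (ii) dominates case (iv), so in (iv) we assume $N\ge2$.

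**The average losses.** Split time into $n=\lceil T/B\rceil$ periods of length at most $B$. Put
$$a^2=\frac{LD}{1200n},\qquad r=\frac{60a}L,$$
so that $\rho B/2400\le a^2\le\rho B/1200$. Define
$$\psi(x)=\varphi(x)\,x,\qquad\varphi(x)=\Big(1+\frac{\|x\|^2}{r^2}\Big)^{-1/2},\qquad f_v(x)=\frac L4\|x\|^2-\langle v,\psi(x)\rangle .$$
For each period, independently draw $v\sim\mathcal N(0,a^2I/d)$. Replace it by $0$ if $\|v\|>10a$, which has probability at most $1/100$. The average loss in that period is $f_v$, and $\bar\ell_{T+1}=\bar\ell_T$.

The Hessian of $\langle v,\psi\rangle$ is
$$-\frac{\varphi^3}{r^2}\big(vx^\top+xv^\top+\langle v,x\rangle I\big)+\frac{3\varphi^5}{r^4}\langle v,x\rangle xx^\top .$$
Its norm is at most $6\|v\|\|x\|\varphi^3/r^2\le3\|v\|/r\le L/2$, so $f_v$ is $L$-smooth. Since $\|\psi\|\le r$, we may take $\Delta=10ar$ and $\bar\omega=20(n-1)ar$. Their sum is at most $D$.

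The Jacobian $\Psi(x)$ of $\psi$ is symmetric, with eigenvalues in $[\varphi^3,\varphi]$. If $\|x\|\ge r$, then $\|\nabla f_v(x)\|\ge Lr/2-10a=20a$. If $\|x\|<r$, then $\varphi^6\ge1/8$. With $\hat v(x)=\frac L2\Psi(x)^{-1}x$, it follows that
$$\|\nabla f_v(x)\|^2\ge\min\Big\{400a^2,\ \tfrac18\|v-\hat v(x)\|^2\Big\}. \tag{17}$$

**The four instances.** There is no compression except in case (i).

(i) Every agent observes $f_v$ exactly. In each round, one common coin lets all messages pass with probability $\delta$, and otherwise replaces them all by zero.

(ii) Every agent observes $f_v$ exactly.

(iii) Agent $i$ observes $f_v(x)+\langle z_t^i,(x,r)\rangle$. The samples $z_t^i\sim\mathcal N(0,\nu I_{d+1})$ are independent, and $\nu=\sigma^2/d$.

(iv) The oracle is exact, and the local losses are $\ell_t^i(x)=f_v(x)+\langle z_t^i,(x,r)\rangle$. The vectors $z_t^i\sim\mathcal N(0,\nu I_{d+1})$ for $i<N$ are drawn independently in advance, with $\nu=Z^2/(32d)$, and $z_t^N=-\sum_{i<N}z_t^i$.

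In case (iv), $\frac1N\sum_i\|\nabla\ell_t^i\|^2=\|\nabla f_v\|^2+Y_t$. Here $Y_t$ is a sum of $d$ independent nonnegative Gaussian quadratic forms, each with mean at most $2\nu$ and hence variance at most $8\nu^2$. Chebyshev's inequality gives $\mathbb P(Y_t>Z^2)\le1/(100d)$. On this event we replace all the $z_t^i$ of that round by zero.

Every realization of each instance now satisfies Assumptions 1–4 with $H=1$.

**The hidden vector stays uncertain.** Fix a round $t$. Consider the *ideal run*, in which no replacement is made during the period containing $t$. It has the same $v$ and $x_t$ as the real run, except with probability at most $1/100+1/800$.

We claim that, in the ideal run, the following holds with probability at least $1/2$. Conditionally on information that determines $x_t$, the vector $v$ is Gaussian with a covariance $\Sigma$ satisfying
$$\operatorname{tr}\Sigma\ge a^2/4. \tag{18}$$
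Condition on the earlier periods and on the algorithm's random bits. At most $B-1\le\theta$ rounds of the current period precede $t$. If $B=1$, then $v$ has its prior law, so assume $B\ge2$.

In case (i), all of these rounds are erased with probability at least $1-\delta(B-1)\ge1/2$. On this event $x_t$ does not depend on $v$, which keeps its prior law.

In the other cases, condition on all the oracle's answers before round $t$. After the known quadratic term is subtracted, each answer is a linear functional of the Gaussian vector formed by $v$ and the $z$'s. Each functional is determined by earlier answers. By induction on the answers, the conditional law is Gaussian, and its covariance is the one obtained by treating the realized functionals as fixed. We may therefore compute this covariance by conditioning in any order.

Conditioning on one scalar functional subtracts from the covariance of $v$ a positive semidefinite matrix of rank at most one. That covariance is always at most $a^2I/d$, so its trace falls by at most $a^2/d$. In case (ii) there are at most $2N\theta=d/2$ answers, which proves (18).

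For cases (iii) and (iv), write $X=(x,r)$ and $Y=(y,r)$. We show that, for all real $\alpha_1,\alpha_2$,
$$\|\alpha_1\psi(x)+\alpha_2\psi(y)\|^2\le5\|\alpha_1X+\alpha_2Y\|^2. \tag{19}$$
By symmetry, assume $\|X\|\le\|Y\|$. We have $\psi(x)=rx/\|X\|$ and
$$\|X-Y\|^2\ge\|X\|\|Y\|\,\Big\|\frac X{\|X\|}-\frac Y{\|Y\|}\Big\|^2 .$$
Hence $\|\psi(x)-\psi(y)\|\le r\|x-y\|/\|X\|$. Put $\kappa=\alpha_1+\alpha_2$ and $u=\alpha_1x+\alpha_2y$, so that $\alpha_2(y-x)=u-\kappa x$. Then
$$\|\kappa\psi(x)+\alpha_2(\psi(y)-\psi(x))\|\le|\kappa|r+\frac r{\|X\|}\|u-\kappa x\|\le2|\kappa|r+\|u\| .$$
Since $\alpha_1X+\alpha_2Y=(u,\kappa r)$, Cauchy–Schwarz gives (19).

Consider all agents in case (iii), and the first $N-1$ agents in case (iv). For each pair of queries, orthonormalize $X$ and $Y$, keeping only one vector if $x=y$. By (19), the two answers are equivalent to at most two measurements $\langle h,v\rangle+\mathcal N(0,\nu)$ with $\|h\|^2\le5$. All these noises are independent. The resulting covariance $\Sigma_0$ of $v$ therefore satisfies
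$$\operatorname{tr}\Sigma_0^{-1}\le\frac{d^2}{a^2}+\frac{10N(B-1)}\nu\le\frac{2d^2}{a^2}.$$
The second inequality holds in both cases, because
$$(B-1)a^2\le\frac{\rho B(B-1)}{1200}\le\frac{\rho\theta^2}{600}\le\frac{d^2\nu}{10N}.$$
Hence $\operatorname{tr}\Sigma_0\ge d^2/\operatorname{tr}\Sigma_0^{-1}\ge a^2/2$, which settles case (iii). In case (iv), agent $N$ supplies at most $2\theta\le d/4$ further answers. They lower the trace by at most $a^2/4$. This proves (18).

**Conclusion.** Every Gaussian vector $G$, centered or not, satisfies $\mathbb E\|G\|^4\le3(\mathbb E\|G\|^2)^2$. The Paley–Zygmund inequality therefore gives
$$\mathbb P\big(\|G\|^2\ge\tfrac12\mathbb E\|G\|^2\big)\ge\tfrac1{12}.$$
Apply this conditionally to $G=v-\hat v(x_t)$. By (18), the ideal run has $\|v-\hat v(x_t)\|^2\ge a^2/8$ with probability at least $1/24$. By (17), the real run then has $\|\nabla\bar\ell_t(x_t)\|^2\ge a^2/64$ with probability at least
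$$\frac1{24}-\frac1{100}-\frac1{800}>\frac1{50}.$$
This holds for every $t$. The mean of $\mathcal R_T$ over the random instance is thus at least $a^2/3200\gtrsim\rho B$, and some realization of the instance attains at least this value. ∎

## References

[1] E. C. Kaya, M. B. Sahin, and A. Hashemi. Communication-efficient zeroth-order distributed online optimization: Algorithm, theory, and applications. arXiv:2306.05655, 2023.

[2] S. P. Karimireddy, Q. Rebjock, S. Stich, and M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. *ICML*, 2019.

[3] Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 2017.

[4] X. Huang, Y. Chen, W. Yin, and K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. *NeurIPS*, 2022.

[5] S. Yang, D.-Y. Li, and L. Zhang. Distributed online convex optimization with compressed communication: Optimal regret and applications. arXiv:2604.09276, 2026.

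[6] H. Wang, X. Yi, Y. Hong, and M. Liwang. Heterogeneous distributed zeroth-order nonconvex optimization with communication compression. arXiv:2602.08659, 2026.

[7] Z. Li et al. Achieving dimension-free communication in federated learning via zeroth-order optimization. arXiv:2405.15861, 2024.

[8] O. Besbes, Y. Gur, and A. Zeevi. Non-stationary stochastic optimization. *Operations Research*, 2015.

[9] A. Roy, K. Balasubramanian, S. Ghadimi, and P. Mohapatra. Multi-point bandit algorithms for nonstationary online nonconvex optimization. arXiv:1907.13616, 2019.

[10] Z. Guan, Y. Zhou, and Y. Liang. On the hardness of online nonconvex optimization with single oracle feedback. *ICLR*, 2024.

[11] J. Duchi, M. Jordan, M. Wainwright, and A. Wibisono. Optimal rates for zero-order convex optimization: The power of two function evaluations. *IEEE Transactions on Information Theory*, 2015.

[12] Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

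[13] Y. Xia and X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.

[14] A. Khaled and C. Jin. Tuning-free stochastic optimization. arXiv:2402.07793, 2024.

[15] A. Attia and T. Koren. How free is parameter-free stochastic optimization? *ICML*, 2024.

[16] Y. Zhao, Y.-H. Yan, A. Attia, T. Koren, L. Zhang, and P. Zhao. Towards fully parameter-free stochastic optimization: Grid search with self-bounding analysis. arXiv:2604.16888, 2026.

[17] Z. Zhuang, A. Cutkosky, and F. Orabona. Surrogate losses for online learning of stepsizes in stochastic non-convex optimization. *ICML*, 2019.

[18] A. Defazio and K. Mishchenko. Learning-rate-free learning by D-adaptation. *ICML*, 2023.

[19] M. Ivgi, O. Hinder, and Y. Carmon. DoG is SGD's best friend: A parameter-free dynamic step size schedule. *ICML*, 2023.
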